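# INTENSITY DISTRIBUTIONS OF WAVES IN A RANDOM MEDIUM BEYOND THE QUASI-1D GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent transmission is studied in a network of chaotic cells joined by $N$-channel links, of any shape and dimension, with or without time-reversal symmetry. The wave is represented exactly by a reweighted classical random walk. For uniform illumination of a diffusive network whose conductance greatly exceeds the number of cells times a logarithm, the quasi-1D distributions of the total and angular transmission coefficients are proved to hold to leading exponential order. For a beam focused on one cell of a two-dimensional slab $L$ cells thick, with $N\gg L^2\gg1$, the bright tail is instead multifractal. Its spectrum is found in closed form.

&nbsp;

Interference makes bright speckles behind a disordered sample far more frequent than Rayleigh statistics predicts. The first corrections were calculated diagrammatically [1]. Nieuwenhuizen and van Rossum [2] summed the series for a slab lit by a plane wave, or by a beam much wider than the slab is thick. Kogan and Kaveh [3] recovered the plane-wave result from random matrix theory. If $s_a$ is the total transmission in units of its mean and $g\gg1$ is the conductance, the result is

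$$\ln\langle e^{-sgs_a}\rangle\simeq-g\,\mathrm{arsinh}^2\sqrt s .\tag{1}$$

The normalized angular transmission $s_{ab}$ then has the tail $\exp(-2\sqrt{gs_{ab}})$. For a thick wire without time-reversal symmetry, the calculation was later extended to all lengths [4].

The derivation in Ref. [3] assumes isotropy, that is, perfect mixing of all the modes of the sample. Its authors point out that this assumption fails beyond quasi-1D. Other geometries have since been treated by approximate methods. Circuit and matrix transport theories describe mean eigenvalue densities and eigenchannels [5,6]. The variance of the transmission is known for finite beams [7]. The Langevin description of speckle has been identified with the fluctuation theory of the Kipnis–Marchioro–Presutti model [8], and geometry-independent current statistics have been argued for classical diffusive systems [9]. Saddle points of the sigma model give the tails of eigenfunction amplitudes in closed samples [10]. We know of no proof of Eq. (1) beyond quasi-1D, and of no calculation of the tail that replaces it for a narrow beam.

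Here both questions are answered for a medium in which the modes mix only locally. Theorem 1 gives the law of the whole wave field, and Theorem 3 gives a variational formula for the moments of the transmission. Both hold for any geometry and any incident wave, with explicit error bounds. Theorem 2 shows that Eq. (1) and the stretched exponential survive the loss of isotropy when the illumination is uniform. Theorem 4 shows that they fail for a focused beam in two dimensions, and gives the new law through elliptic integrals. Theorems 2 and 4 concern the leading exponential order, and require the number of channels per link to grow with the sample.

The medium is a finite connected graph. Its vertices $v\in V$ are called cells and its edges bonds. Leads are attached to some cells, and the far end of a lead is called a terminal. Bonds and leads together are called links. Cell $v$ has $d_v\le\Delta$ links, each with $N\ge2$ channels, and $N_v=Nd_v$.

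Let $\psi_{vw}\in\mathbb C^N$ be the amplitude travelling from $v$ to $w$. At a terminal $x$ the incident amplitude $\psi_{xv}$ is prescribed. The lead is lit if this amplitude is nonzero and dark otherwise, and at least one lead is lit. With $a_v=(\psi_{wv})_w$ and $b_v=(\psi_{vw})_w$, the wave equation is

$$b_v=S_va_v,\qquad\text{that is,}\qquad b=S(\Pi b+a^0).\tag{2}$$

Here $a^0$ is the incident wave, and the symmetric contraction $\Pi$ carries amplitudes along the bonds. The $N_v\times N_v$ matrices $S_v$ are independent. They are all drawn from the circular orthogonal ensemble ($\beta=1$, time-reversal symmetry) or all from the circular unitary ensemble ($\beta=2$). We write

$$\mathcal E=C_\Delta|V|\ln(N|V|),$$

where $C_\Delta$ is a sufficiently large constant depending only on $\Delta$.

A *flow* is a family of nonnegative numbers on oriented links with equal inflow and outflow at every cell. The fluxes $J_{vw}=|\psi_{vw}|^2$ form a flow. Put $J_v=\sum_wJ_{vw}$, $\omega_{vw}=J_{vw}/J_v$ and $P=(\omega_{vw})_{v,w\in V}$. Then

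$$J_v=\sum_{w\in V}J_w\omega_{wv}+\sum_xJ_{xv}.\tag{3}$$

Thus $J$ is the occupation flow of a random walk with transition probabilities $\omega$, absorbed at the terminals. We also need the overlaps

$$\zeta_{vw}=\frac{\psi_{vw}^T\psi_{wv}}{\sqrt{J_{vw}J_{wv}}},\qquad \zeta_v=\frac{a_v^Tb_v}{J_v},$$

with $\zeta_{vw}=0$ on dark leads. Note that $|\zeta_v|\le\max_w|\zeta_{vw}|$.

Call a family of directions $\hat b_v=b_v/|b_v|$ *regular* if all $\omega_{vw}>0$ and all $|\zeta_{vw}|<1$. By Eq. (3), a regular $\hat b$ determines $J$, and hence the directions $\hat a_v=a_v/|a_v|$. Equation (2) becomes $\hat b=S\hat a(\hat b)$. We shall compare the law of its solution with the law $Q$ of independent uniform directions. Under $Q$ the rows of $\omega$ are independent Dirichlet$(N,\dots,N)$ vectors, so the walk is a random walk in a Dirichlet environment [11]. The comparison uses the Kac–Rice method [12].

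Fix a regular $\hat b$, and consider the matrices with $S_v\hat a_v=\hat b_v$. For $\beta=2$ put $A_v=a_v$ and $B_v=b_v$. For $\beta=1$ symmetry also forces $S_v\bar b_v=\bar a_v$, and we take the two-column matrices $A_v=(a_v,\bar b_v)$ and $B_v=(b_v,\bar a_v)$. In both cases $G_v=A_v^\dagger A_v=B_v^\dagger B_v$ is invertible, and the admissible matrices are

$$S_v=S_v^0+U'_vS'_vU_v^\dagger,\qquad S^0_v=B_vG_v^{-1}A_v^\dagger .\tag{4}$$

Here $U_v$ and $U_v'$ are isometries onto the orthogonal complements of the columns of $A_v$ and $B_v$, with $U'_v=\bar U_v$ for $\beta=1$. By invariance, the conditional law of $S'_v$ is the same circular ensemble, of size $N_v-1$ for $\beta=2$ and $N_v-2$ for $\beta=1$.

The map $S_v\mapsto S_v\hat a_v$ is a submersion onto the sphere at these matrices. This is clear for $\beta=2$. For $\beta=1$ a congruence reduces the question to $S_v=1$, where tangent vectors are $i$ times real symmetric matrices. The condition $|\zeta_v|<1$ makes $\mathrm{Re}\,\hat a_v$ and $\mathrm{Im}\,\hat a_v$ linearly independent, so the rank is $2N_v-1$.

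Relative to the uniform law, the density of $S_v\hat a_v$ at $\hat b_v$ is

$$\rho_v=1\quad(\beta=2),\qquad \rho_v=\tfrac12(1-|\zeta_v|^2)^{-(N_v-1)/2}\quad(\beta=1).\tag{5}$$

The second formula follows by invariance from the fact that $|S_{11}|^2$ has the Beta$(1,(N_v-1)/2)$ law in the orthogonal ensemble [13].

Consider next $D=\det(1-S^0\Pi)=\det(G-A^\dagger\Pi B)/\det G$. Let $M_{vw}$ be $J_{vw}$ for $\beta=2$, and the Gram matrix of $(\psi_{vw},\bar\psi_{wv})$ for $\beta=1$. Then $(A^\dagger\Pi B)_{vw}=M_{wv}$ and $G_v=\sum_wM_{vw}=\sum_wM_{wv}$. So, for given incident fluxes, $D$ is a function of $(\omega,\zeta)$ that does not involve $N$. For $\beta=2$ it equals $\det(1-P)$. If $f$ vanishes at the terminals,

$$\mathrm{Re}\,f^\dagger(G-A^\dagger\Pi B)f=\tfrac12\sum_{\rm links}(f_v-f_w)^\dagger(M_{vw}+M_{wv})(f_v-f_w).$$

Keep only the links $v\pi(v)$ of a spanning forest rooted at the terminals. If the Hermitian part of a matrix is positive definite, its determinant is at most the modulus of the determinant of the matrix. Therefore

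$$|D|\ge\prod_v\tfrac14\,\omega_{v\pi(v)}^2\big(1-|\zeta_{v\pi(v)}|^2\big)>0.\tag{6}$$

Now restore the terms $S'_v$ in Eq. (4), one cell at a time. If $\tilde S$ is the matrix just before cell $v$ is restored, this step multiplies the determinant by $\det(1-S_v'R)$, where

$$R=U_v^\dagger\Pi(1-\tilde S\Pi)^{-1}U'_v .$$

The matrix $R$ is independent of $S_v'$, and is symmetric for $\beta=1$. It is also a contraction. Indeed, if $z=\tilde S\Pi z+U_v'\xi$, then

$$|\tilde S\Pi z|^2+|\xi|^2=|z|^2\ge|\Pi z|^2\ge|\tilde S\Pi z|^2+|R\xi|^2 .$$

Averaging over the overall phase of $S_v'$ shows that $\det(1-S_v'R)$ is almost surely nonzero and has mean square at least 1.

For an upper bound, make $R$ real diagonal by the singular value or Takagi decomposition. The mean square is convex in each diagonal entry, so it is largest when all entries are $\pm1$. By invariance it then equals $\langle|\det(1-S_v')|^2\rangle$. For matrices of size $m$ this is $m+1$ if $\beta=2$ and $(m+2)(m+3)/6$ if $\beta=1$ [14]. Hence

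$$\big\langle|\det(1-S\Pi)|^2\,\big|\,S\hat a=\hat b\big\rangle=\mathcal W|D|^2,\qquad 1\le\mathcal W\le\prod_vN_v^2 .\tag{7}$$

In particular, for some $S$ the solution of Eq. (2) is unique and regular. By real analyticity on a connected manifold, the same holds for almost every $S$.

The differential of the solution map $S\mapsto\hat b$ is $(1-\partial_{\hat b}(S\hat a))^{-1}$ times the differential of $S\mapsto S\hat a$ at fixed $\hat a$. The two maps have the same fibre over $\hat b$, apart from the matrices with $\det(1-S\Pi)=0$. Apply the coarea formula to both. It shows that the density of $\hat b$ is $\prod_v\rho_v$ times the conditional mean of $|\det(1-\partial_{\hat b}(S\hat a))|$.

To find this determinant, write the map $b\mapsto S(\Pi b+a^0)$ in the coordinates $(J_v,\hat b_v)$. At a fixed point, the real determinant of one minus its differential is $|\det(1-S\Pi)|^2$ in any coordinates. By Eq. (3) the $J$-block is $1-P^T$, and its Schur complement is $1-\partial_{\hat b}(S\hat a)$. The density of $\hat b$ relative to $Q$ is therefore

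$$\rho=\mathcal W\,\frac{|D|^2}{\det(1-P)}\prod_v\rho_v .\tag{8}$$

For $\beta=2$ this is simply $\mathcal W\det(1-P)$.

To turn Eq. (8) into estimates, introduce the action

$$r=-\sum_{v\in V}\sum_w\ln(d_v\omega_{vw})\ge0,$$

regarded as a function of $\omega$ or of the flow $J$. Put $r_2=r$ and

$$r_1=r-\sum_{\rm links}\ln(1-|\zeta_{vw}|^2)+\tfrac12\sum_vd_v\ln(1-|\zeta_v|^2).$$

Under $Q$ the overlaps on bonds and lit leads are independent of each other and of $\omega$, with density $(N-1)(1-|\zeta|^2)^{N-2}/\pi$. Consider the true density of $\omega$ for $\beta=2$, or of $(\omega,\zeta)$ for $\beta=1$. By Eqs. (7) and (8) and Stirling's formula, it is at most $e^{\mathcal E-(N-2)r_\beta}$ times the corresponding density for $N=2$. The latter integrates to one, so

$$\langle F\rangle\le e^{\mathcal E}\sup Fe^{-(N-2)r_\beta}$$

for every nonnegative function $F$ of these variables.

The overlaps can be eliminated. On each link choose $\tilde J_{vw},\tilde J_{wv}\ge0$ with difference $J_{vw}-J_{wv}$ and product $(1-|\zeta_{vw}|^2)J_{vw}J_{wv}$. This is a flow with the same net currents, whose incident fluxes are reduced by factors $t_x\in(0,1]$. The vector

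$$\big(\tfrac12(\tilde J_{vw}+\tilde J_{wv}),\ \psi_{vw}^T\psi_{wv}\big)\in\mathbb R\times\mathbb C$$

has length $\frac12(J_{vw}+J_{wv})$. Summing over $w$, the triangle inequality gives $\tilde J_v^2\le J_v^2(1-|\zeta_v|^2)$. Substitution then yields $r_1\ge r(\tilde J)-\sum_x\ln t_x$.

For a bound in the other direction, fix a positive $\omega^*$. By the matrix-tree theorem, each $J_{vw}$ with $v\in V$ is a ratio of homogeneous polynomials in $\omega$ of degree $|V|$ with nonnegative coefficients. So if all $|\ln(\omega_{vw}/\omega^*_{vw})|\le1/(2N|V|)$, every flux is within a factor $e^{1/N}$ of its value at $\omega^*$. Using all but the largest entry of each row as coordinates, we see that this event has $Q$-probability at least $e^{-Nr(\omega^*)-\mathcal E/2}$.

Require also that all $|\zeta_{vw}|^2\le\frac12$, which costs at most a factor 2 per link. We have $\rho_v\ge\frac12$ and $\det(1-P)\le1$. By Eq. (6), $\rho\ge e^{-4r(\omega^*)-O(|V|)}$ on this event. We have proved the following.

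**Theorem 1.** *For $\beta=1,2$, any network, any incident wave and any $N\ge2$, the wave field has the density (8). Every nonnegative function $F$ of the net currents satisfies*

$$\langle F\rangle\le e^{\mathcal E}\sup_JF(J)\exp\Big\{-(N-2)\Big[r(J)-\sum_x\ln t_x\Big]\Big\},\tag{9}$$

*where $J$ ranges over flows with positive $\omega$ whose incident fluxes are the prescribed ones multiplied by factors $t_x\in(0,1]$. For every such flow $J^*$ with all $t_x=1$,*

$$\mathrm{Prob}\big\{e^{-1/N}J^*_{vw}\le J_{vw}\le e^{1/N}J^*_{vw}\text{ on all links}\big\}\ge e^{-(N+4)r(J^*)-\mathcal E}.\tag{10}$$

We apply this first to uniform illumination. Divide the terminals into a nonempty entrance set $\mathcal A$ and a nonempty exit set $\mathcal B$. Let each entrance lead bring unit flux, and let the exit leads be dark. The total transmitted flux is $T=\sum_{y\in\mathcal B}J_{vy}$.

Let $\phi$ be the function that is harmonic on the cells, equal to 1 on $\mathcal A$ and equal to 0 on $\mathcal B$. With $\nabla$ denoting the difference along a link, put

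$$c=\sum_{\rm links}(\nabla\phi)^2,\qquad g=Nc,\qquad\delta=\max|\nabla\phi| .$$

Thus $g$ is the classical conductance. We consider any sequence of networks with $\Delta$ fixed and

$$\delta\to0,\qquad \frac{g}{|V|\ln(N|V|)}\to\infty.\tag{11}$$

The first condition says that transport is diffusive. The second implies $N\to\infty$. For a $d$-dimensional cube of side $L$ with leads on two opposite faces, both hold when $L\to\infty$ and $N\gg L^2\ln L$.

A stationary point of the action is not enough for Eq. (9), which calls for a bound on all flows. Given a flow, put $h_v=d_v/J_v$ on cells and $h=1$ on $\mathcal A$. Choose numbers $p_v$ with $p=s$ on $\mathcal A$ and $p=0$ on $\mathcal B$, and put $q=p+h$. Let $\sum'$ run over the oriented links that do not start in $\mathcal B$.

Conservation gives $\sum'(p_v-p_w)J_{vw}=sT$. Also $\sum'(h_vJ_{vw}-1)\le0$ and $r-\sum\ln t_x=-\sum'\ln(h_vJ_{vw})$. If all $q_v-p_w$ are positive, the inequality $z-1\ge\ln z$ therefore gives

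$$r-\sum_x\ln t_x+sT\ \ge\ {\sum}'\ln\frac{q_v-p_w}{h_v}.\tag{12}$$

Let $s=\sinh^2\Theta>0$ and $\alpha=\sinh\Theta\cosh\Theta$. Define $\theta_v$ by $h_v=2\alpha/\sinh2\theta_v$, with $\theta=0$ on $\mathcal B$. Take $p=\alpha\tanh\theta$, so that $q=\alpha\coth\theta$. The right side of Eq. (12) is then $\sum_{\rm links}2\ln\cosh\nabla\theta$. Convex duality gives

$$2\ln\cosh z\ge2uz-\frac{u^2}{1-u^2},\qquad|u|<1.\tag{13}$$

Take $u=\Theta\nabla\phi$, and note that $\sum\nabla\phi\,\nabla\theta=\Theta c$ by harmonicity. The right side of Eq. (12) is thus at least $c(\Theta^2-o(1))$.

For $s=-\sin^2\vartheta$ with $0<\vartheta<\pi/2$, take instead $\theta=\vartheta\phi$ and $p=-h\sin^2\theta$, so that $q=h\cos^2\theta$. By the Cauchy–Schwarz inequality,

$$(q_v-p_w)(q_w-p_v)\ge h_vh_w\cos^2(\theta_v-\theta_w).$$

An exit lead contributes exactly $2\ln\cos\theta_v$. So the right side of Eq. (12) is at least $\sum2\ln\cos(\vartheta\nabla\phi)=-c(\vartheta^2+o(1))$. In both cases the bound is $c(\Theta^2-o(1))$ with $\Theta=\mathrm{arsinh}\sqrt s$, locally uniformly in $s$.

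This bound is attained. For real or imaginary $\Theta$ as above, write

$$I(\phi)=\frac{\sinh2\Theta\phi}{\sinh2\Theta}=\kappa\phi+\phi^2u(\phi),\qquad\kappa=\frac{2\Theta}{\sinh2\Theta},$$

where $u$ is smooth. On entrance leads put $J^*_{xv}=1$ and $J^*_{vx}=1-\kappa(1-\phi_v)$. On all other links put

$$J^*_{vw}=\kappa\phi_v+\phi_v\phi_w\,u\big(\tfrac12(\phi_v+\phi_w)\big).\tag{14}$$

The net currents are $\kappa(\phi_v-\phi_w)$. For small $\delta$ this is therefore a flow, with $T=\kappa c$. Away from the entrance leads,

$$J^*_{vw}/I(\phi_v)=1+\Theta\tanh(\Theta\phi_v)(\phi_w-\phi_v)+O((\nabla\phi)^2).$$

On the entrance leads the ratio is $1+O(|\nabla\phi|)$, and the sum of $(\nabla\phi)^2$ over all leads is at most $2\delta c$.

The action is at most the sum of $z-1-\ln z$ over these ratios $z$, because it is the minimum of that sum over the denominators. For almost every level of $\phi$, the values $|\nabla\phi|$ on the links crossing that level add up to $c$. Hence

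$$r(J^*)\le c\int_0^1\Theta^2\tanh^2(\Theta\phi)\,d\phi+O(\delta c)=c(\Theta^2-s\kappa)+O(\delta c).$$

Equations (9) and (10) now give $g^{-1}\ln\langle e^{-sNT}\rangle\to-\Theta^2$. Differentiating these convex functions at $s=0$ gives $\langle T\rangle/c\to1$.

For the angular transmission, fix a unit vector $\xi_y$ on each exit lead. The amplitude of the corresponding outgoing plane wave is proportional to $Z=\sum_y\xi_y^\dagger\psi_{vy}$, and we put $Y=|Z|^2$. The ensemble is invariant under a unitary change of basis in any dark lead. So, given the fluxes, the outgoing directions are independent and uniform, and

$$\big\langle e^{2\lambda\mathrm{Re}Z}\,\big|\,J\big\rangle=\prod_{y\in\mathcal B}\sum_{i\ge0}\frac{(\lambda^2J_{vy})^i}{i!\,(N)_i},\tag{15}$$

where $(N)_i=N(N+1)\cdots(N+i-1)$. In particular $\langle Y\rangle=\langle T\rangle/N$.

Take $\lambda=N\sigma$ with $0<\sigma<1$. The right side of Eq. (15) is at most $e^{N\sigma^2T}$. Since $N^i/(N)_i\ge e^{-i(i-1)/2N}$, Jensen's inequality for the Poisson law shows that it is at least $\exp(N\sigma^2T-\frac12N\sigma^4\sum_yJ_{vy}^2)$. Near the flow (14) with $s=-\sigma^2$, the correction in this exponent is $O(\delta g)$. Consequently

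$$g^{-1}\ln\langle e^{2N\sigma\mathrm{Re}Z}\rangle\to\arcsin^2\sigma .$$

Tails follow from the local Gärtner–Ellis theorem [15]. Suppose that $\Omega\to\infty$ and $\Omega^{-1}\ln\langle e^{\Omega\lambda X}\rangle\to\Lambda(\lambda)$ on $(0,\lambda_0)$, with $\Lambda$ differentiable and strictly convex. The theorem states that

$$\Omega^{-1}\ln\mathrm{Prob}\{X\ge\Lambda'(\lambda)\}\to\Lambda(\lambda)-\lambda\Lambda'(\lambda).$$

We use it with $\Omega=g$ and $X=2\,\mathrm{Re}Z/c$. The phase of $Z$ is uniform, so $|Z|$ and $\mathrm{Re}Z$ have the same tail exponent. This completes the proof of the next result.

**Theorem 2.** *Let $\beta=1$ or $2$, let the illumination be uniform, and assume (11). Put $s_a=T/\langle T\rangle$ and $s_{ab}=Y/\langle Y\rangle$. Whatever the shape and dimension of the networks, for fixed $s>-1$ and $x>0$,*

$$\frac1g\ln\langle e^{-sgs_a}\rangle\to-\mathrm{arsinh}^2\sqrt s,\tag{16}$$

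$$\frac1g\ln\mathrm{Prob}\{s_{ab}\ge gx\}\to-\max_{0\le\vartheta\le\pi/2}\big(2\sqrt x\sin\vartheta-\vartheta^2\big).\tag{17}$$

The maximum in Eq. (17) is $x-x^2/3+\dots$ for small $x$, which is Rayleigh's law with its first correction. For large $x$ it is $2\sqrt x-\pi^2/4+o(1)$, which is the stretched exponential of Refs. [2,3].

Now let the incident wave be arbitrary, with total flux 1. Let $T\le1$ be the flux leaving through a nonempty set $\mathcal B$ of dark leads. Reducing the incident fluxes at fixed $\omega$ can only reduce $T$. Theorem 1 therefore determines $\langle T^{nN}\rangle$ through

$$\Xi(n)=\inf_\omega\,[\,r(\omega)-n\ln T(\omega)\,].$$

Call a flow $m$ *admissible* if it enters through lit leads with total strength $n$ and leaves only through $\mathcal B$. Put $\bar m_v=d_v^{-1}\sum_wm_{vw}$. Then

$$-n\ln T(\omega)=\min_m\Big[\sum_{v\in V}\sum_wm_{vw}\ln\frac{m_{vw}}{d_v\bar m_v\omega_{vw}}+\sum_xm_{xv}\ln\frac{m_{xv}}{nJ_{xv}}\Big].$$

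To see this, let $f_v$ be the probability of absorption in $\mathcal B$ for the walk started at $v$. Replacing $\omega_{vw}$ by $\omega_{vw}f_w/f_v$, and $J_{xv}$ by $J_{xv}f_v/T$, adds $n\ln T$ to the bracket, by conservation of $m$. The new bracket is a sum of relative entropies. It vanishes when $m$ is $n$ times the occupation flow of the conditioned walk.

The minimum over $\omega$ at fixed $m$ lies at $\omega_{vw}\propto1+m_{vw}$. Inserting it, we obtain the general formula.

**Theorem 3.** *For $\beta=1,2$, any network, any incident wave of unit flux, any $N\ge2$ and any $n>0$, the flux $T$ into a nonempty set of dark leads satisfies*

$$\big|\ln\langle T^{nN}\rangle+N\Xi(n)\big|\le4\Xi(n)+n+\mathcal E,\tag{18}$$

$$\Xi(n)=\min_{m\ \rm admissible}\Big[\sum_{v\in V}\sum_wH(m_{vw},\bar m_v)+\sum_xm_{xv}\ln\frac{m_{xv}}{nJ_{xv}}\Big],\tag{19}$$

*where $H(m,M)=m\ln\frac mM-(1+m)\ln\frac{1+m}{1+M}$.*

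The function $H$ is the relative entropy of two geometric laws with means $m$ and $M$. We shall use two of its elementary properties. First, $\sum_wH(m_{vw},M)$ is smallest at $M=\bar m_v$. Second, whenever the logarithm is defined,

$$\lambda m+\ln(1+M-Me^\lambda)\le H(m,M)\le(m-M)^2/M.\tag{20}$$

We now solve Eq. (19) asymptotically for a focused beam in two dimensions. The cells are the points $v\in\mathbb Z^2$ with $1\le v_1\le L-1$ and $|v_2|\le L$, joined to their nearest neighbours. The entrance terminals lie on $v_1=0$, and the exit terminals $\mathcal B$ on $v_1=L$. Only the terminal at the origin is lit, so the last sum in Eq. (19) vanishes. Classical diffusion gives $T=1/L$. We shall show that

$$\frac{\Xi(n)}{\ln L}\to\tau(n)=\min_{\theta\in H^1_0(0,\pi)}\Big[\int_0^\pi\theta'^2d\varphi+\frac{n^2}{\Sigma(\theta)}\Big],\qquad\Sigma(\theta)=\int_0^\pi\sinh^22\theta\,d\varphi .\tag{21}$$

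For the lower bound, take any admissible $m$. Adding a small symmetric flow on the bonds, we may assume $\bar m_v=\sinh^2\theta_v$ with $\theta_v>0$. Put

$$j_{vw}=m_{vw}-m_{wv},\qquad\ell_v=-\ln\tanh\theta_v,\qquad\sigma_{vw}^2=\sinh2\theta_v\sinh2\theta_w .$$

Note that $\sinh\ell_v=1/\sinh2\theta_v$. On a bond define

$$\Phi_{vw}=H(m_{vw},\bar m_v)+H(m_{wv},\bar m_w)-j_{vw}(\ell_v-\ell_w).$$

Apply Eq. (20) to the two terms with $\lambda=\pm(\mu+\ell_v-\ell_w)$. This gives

$$\Phi_{vw}\ge\mu j_{vw}+\ln\big[\cosh^2(\theta_v-\theta_w)-\sigma_{vw}^2\sinh^2(\mu/2)\big]\tag{22}$$

for every $\mu$ that makes the bracket positive. Indeed, the bracket is the product of the two arguments of the logarithm in Eq. (20), and one of them is always at least 1. In particular $\Phi\ge2\ln\cosh\nabla\theta\ge0$. At the entrance terminals put $\theta=0$, and on their leads put $\Phi=H(0,\bar m_v)=2\ln\cosh\nabla\theta$.

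The subtracted terms $j_{vw}(\ell_v-\ell_w)$ must be controlled at the exit. Introduce the cutoff $\eta_v=\min\{1,4(L+2-v_1)^2/L^2\}$, and label each bond so that $\ell_w\le\ell_v$. Multiply the cost of each link by $\eta_v$, which can only lower it. By conservation,

$$\sum_{\rm bonds}j_{vw}(\eta_v\ell_v-\eta_w\ell_w)+\sum_{\rm exit}m_{vy}\eta_v\ell_v=n\ell_{(1,0)}\ge0 .$$

On an exit lead, Eq. (20) with $\lambda=\ell_v$ gives $H\ge m_{vy}\ell_v-\ln2$. The total cost is therefore at least

$$\sum_{\rm bonds}\eta_v\big(\Phi_{vw}-\nu_{vw}\ell_wj_{vw}\big)+\sum_{\rm entrance}\Phi-O(1/L),$$

where $\nu_{vw}=1-\eta_w/\eta_v$ and $|\nu_{vw}|\le1$.

On bonds with $\nu\ne0$, use Eq. (22) with $\mu=\nu\ell_w$. Since $\ell_w\le\ell_v$, we have $\sigma_{vw}^2\sinh^2(\mu/2)\le\nu^2/4$. Such a bond thus contributes at least $-\eta_v\nu^2=-O(L^{-2})$. There are $O(L^2)$ bonds, so the cost is at least

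$$\sum_{\text{links in }|v|\le L/2}\Phi-O(1).\tag{23}$$

It now suffices to show that the links in a half-annulus $R\le|v|<eR\le L/2$ contribute at least $\tau(n)-o(1)$ as $R\to\infty$, uniformly in $m$ and $L$. Take any sequence along which these contributions are bounded. Then $\sum\ln\cosh\nabla\theta$ is bounded. Hence so are $\max|\nabla\theta|$ and $\sum(\nabla\theta)^2$.

Interpolate $\theta$ linearly on triangles and rescale lengths by $R$. The interpolants vanish on the straight boundary, so they are bounded in $H^1$ on every slightly smaller half-annulus. A subsequence converges weakly in $H^1$, and strongly in $L^2$, to a function $\theta(t,\varphi)$. Here $t=\ln(|v|/R)\in(0,1)$ and $\varphi$ is the polar angle. By Trudinger's inequality [16], an $H^1$ bound on a planar Lipschitz domain bounds $\int e^{p\theta}$ for every $p$. So $R^{-2}\sum\sigma_{vw}^4$ is bounded on the smaller half-annuli.

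In Eq. (22) take $\mu=F_w-F_v$, where $F$ is a smooth function of $t$ and $F'$ has compact support in $(0,1)$. Conservation gives $\sum\mu j=n\int F'dt$. The numbers $z=\sigma_{vw}^2\sinh^2(\mu/2)$ satisfy $\sum z^2=O(R^{-2})$, so this choice is allowed for large $R$. By uniform integrability,

$$\sum z\to\tfrac14\int_0^1F'^2\,\Sigma(\theta(t,\cdot))\,dt .$$

Moreover $\ln(\cosh^2\nabla\theta-z)\ge2\ln\cosh\nabla\theta+\ln(1-z)$. Use Eq. (13) with $u$ equal to $1/R$ times the component along the link of a smooth compactly supported vector field. Optimizing that field shows that $\liminf\sum2\ln\cosh\nabla\theta$ is at least the Dirichlet integral of $\theta$. Therefore

$$\liminf\sum\Phi\ge\int_0^1\Big[\int_0^\pi(\partial_\varphi\theta)^2d\varphi+nF'-\tfrac14F'^2\Sigma\Big]dt .$$

The supremum over $F$ replaces the last two terms by $n^2/\Sigma$. The integrand is then at least $\tau(n)$ for almost every $t$. Equation (23) contains $\ln L-O(1)$ disjoint half-annuli, which proves the lower bound in Eq. (21).

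For the upper bound we construct a flow. By density, it is enough to treat a smooth $\theta(\varphi)$ that is positive on an interval $(\varphi_0,\pi-\varphi_0)$ and zero elsewhere. Fix $\epsilon<1/4$ with $4\epsilon\cot\varphi_0<1$. Choose a smooth nondecreasing $\varrho$ with $\varrho(z)=z$ for $z\le\epsilon$ and $\varrho=2\epsilon$ for $z\ge1/2$. Define

$$\cot\varphi(v)=-\frac{v_2}{L\varrho(v_1/L)},\qquad\chi(v)=\frac n\Sigma\int_0^{\varphi(v)}\sinh^22\theta\,d\varphi .$$

Let $j_{vw}$ be the flux of $\mathbf j=(\partial_2\chi,-\partial_1\chi)$ through the unit segment dual to the link. This current is conserved, has strength $n$, avoids the side walls and is normal to the exit. It enters through a bounded number of leads. We reroute it to the lit lead by changing a bounded number of links, at a cost $O(1)$.

Put $M_v=\Gamma(v/L)\sinh^2\theta(\varphi(v))$ on cells and $M=0$ at terminals. Here $\Gamma$ is smooth, positive for $v_1<L$, equal to 1 for $v_1\le L/2$, and chosen so that $M=(L-v_1)\partial_2\chi$ for $v_1\ge2L/3$. Then

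$$m_{vw}=\tfrac12j_{vw}+\sqrt{M_vM_w+\tfrac14j_{vw}^2}$$

is admissible. Each cell costs $O(|v|^{-2})$, as we now check.

For $v_1\le3L/4$, the gradient of $\sqrt M$ is $O(1/|v|)$, and $|j_{vw}|\le C(M_v+|v|^{-2})/|v|$. Hence $|m_{vw}-M_v|\le C(\sqrt{M_v}+|v|^{-1})/|v|$. The claim follows from Eq. (20), with $M_v+|v|^{-2}$ as the second argument of $H$.

For $v_1>3L/4$, write $z=L-v_1$ and $\partial_2\chi=u^2/L$, where $u\ge0$ is a smooth function of $v_2/L$. If the longitudinal currents were exactly $u^2/L$, we would have $m_{vw}=M_v$ on the longitudinal links. The transverse links carry no current. It follows that $|m_{vw}-M_v|\le Cz(u+1/L)/L^2$ on all links of the cell. The claim follows from Eq. (20), with second argument $M_v+z/L^3$.

The cells with $v_1>\epsilon L$ therefore cost $O(1)$ in total. For $v_1\le\epsilon L$, the field $\mathbf j$ is radial and $\nabla M$ is azimuthal. Taylor expansion bounds the cost of a cell there by

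$$\frac{|\mathbf j+\nabla M|^2}{4M(1+M)}+o(|v|^{-2})=\frac1{|v|^2}\Big[\theta'^2+\frac{n^2}{\Sigma^2}\sinh^22\theta+o(1)\Big],$$

locally uniformly in $\varphi\in(\varphi_0,\pi-\varphi_0)$. The cost vanishes beyond a bounded distance from that sector. Summing, with the bound $O(|v|^{-2})$ near the edges of the sector, completes the proof of Eq. (21).

It remains to evaluate $\tau$. A nonzero minimizer $\theta\ge0$ exists by the direct method. With $\gamma=2n/\Sigma$ it satisfies $\theta''=-\frac14\gamma^2\sinh4\theta$. If $\theta_0$ is its maximum, then

$$\theta'^2+\tfrac14\gamma^2\sinh^22\theta=\tfrac14\gamma^2\sinh^22\theta_0=\tau/\pi .$$

Put $k=\tanh2\theta_0$ and $k'=\sqrt{1-k^2}$, and let $K$ and $E$ be the complete elliptic integrals of modulus $k$. The substitution $\sinh2\theta=\sinh2\theta_0\cos u$ gives

$$d\varphi=\frac{k'\,du}{\gamma\sqrt{1-k^2\sin^2u}} .$$

Integrating $1$ and $\cosh^22\theta$ over $(0,\pi)$ gives $\pi=2k'K/\gamma$ and $\Sigma+\pi=2E/(\gamma k')$. Hence

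$$n=\frac{E-k'^2K}{k'},\qquad\tau=\frac{k^2K^2}{\pi},\qquad\gamma=\frac2\pi k'K .\tag{24}$$

Since $dn/dk=kE/k'^3$, each $n>0$ corresponds to exactly one $k\in(0,1)$. Also $d\tau/dn=\gamma$, which decreases strictly from 1 to 0.

If $N/L^2\to\infty$, the error in Eq. (18) is $o(N\ln L)$. For the angular transmission, comparing coefficients in Eq. (15) gives, for integer $p$,

$$\frac{p!}{(N)_p}\langle T^p\rangle\le\langle Y^p\rangle\le\frac{p!}{N^p}\langle T^p\rangle .$$

When $p\sim nN$ both prefactors are $e^{O(N)}$, so $Y$ has the same exponents as $T$. Noninteger orders follow from Hölder's inequality and the continuity of $\tau$. Finally, we apply the tail theorem [15] to $\ln T/\ln L$ and $\ln Y/\ln L$, with $\Omega=N\ln L$.

**Theorem 4.** *Let $\beta=1$ or $2$, and let unit flux enter the two-dimensional slab through the single lead at the origin. Let $L\to\infty$ and $N/L^2\to\infty$. Then for fixed $n>0$ and $0<\gamma<1$,*

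$$\langle T^{nN}\rangle=L^{-N[\tau(n)+o(1)]},\qquad\mathrm{Prob}\{T\ge L^{-\gamma}\}=L^{-N[f(\gamma)+o(1)]}.$$

*The function $\tau(n)$ is given by Eq. (24), and $f(\gamma)$ is given by*

$$\gamma=\frac2\pi\sqrt{1-k^2}\,K(k),\qquad f=\frac{K(k)}\pi\big[(2-k^2)K(k)-2E(k)\big],\qquad0<k<1.\tag{25}$$

*The same statements hold with $Y$ in place of $T$.*

Near the classical exponent $\gamma=1$ we have $f\simeq\frac\pi2(1-\gamma)^2$. This is the tail of a log-normal law in which $\ln T$ has variance $\ln L/(\pi N)$. The full spectrum is not parabolic, unlike the leading-order spectrum of eigenfunctions in a closed two-dimensional sample [10]. As $\gamma\to0$ it grows like $\pi^{-1}\ln^2(1/\gamma)$.

Theorems 2 and 4 can be compared in the same slab, where $g\simeq2N$, provided $N\gg L^2\ln L$. Under isotropy, all incident waves of equal flux would have the same statistics. In fact, an enhancement of the transmission by the factor $L^{1-\gamma}$ has probability at most $\exp(-\mathrm{const}\cdot NL^{1-\gamma})$ for a plane wave, and about $L^{-Nf(\gamma)}$ for a focused beam. For the plane wave, the optimal fluctuation depends on position only through the classical potential $\phi$, so the geometry enters only through $g$. For the focused beam, every scale between the spot and the sample contributes equally.

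The condition that $N$ grow with the sample comes from the error $\mathcal E$ in Theorem 1. The results therefore do not cover arbitrarily large samples at fixed $N$, or the onset of localization. For the focused beam, only the bright side of the distribution has been determined.
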